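# Exact Accuracy Exponents for the Trust Region Algorithm for Stochastic Minimax Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent trust region algorithm for nonconvex–strongly concave minimax problems with decision-dependent distributions learns the distribution map by local linear regression. Its convergence theorem asks for order $\delta^{-4}$ regression samples, order $\delta^{-4}$ value samples, and two inner maximization tolerances of order $\delta^2$, where $\delta$ is the radius. We determine how far these four requirements can be relaxed. We keep the smooth regression model with bounded noise, and use normalized gradient steps and value samples of equal size. With sample sizes of orders $\delta^{-p},\delta^{-q}$ and tolerances of orders $\delta^{t_1},\delta^{t_2}$, the algorithm can be tuned to drive the primal gradient to zero almost surely, on all instances with given problem constants, if and only if $p>2$, $q>0$, $t_1,t_2>1$, and either $p\ge4$, or $q\ge4$ and $t_2\ge2$. With $\delta^{-4}$ regression samples, the sharp threshold for the value samples is $\log\log(1/\delta)$. For $2<p<4$, $0<q<4$ and any tuning, we construct a planar instance with a coercive primal function whose value along the iterates tends to $+\infty$ with high probability.

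## 1 Introduction

In pricing, credit scoring and strategic classification, the data respond to the decision. When the decision must also be robust against an adversary, one obtains a stochastic minimax problem with a decision-dependent distribution (SMDD). We consider its regression form

$$\min_{x\in\mathbb R^n}\Phi(x),\qquad \Phi(x):=\max_{y\in\mathcal Y}\mathcal L(x,y),\qquad \mathcal L(x,y):=\mathbb E\,[\,l(x,y,\psi(x)+\xi)\,].\tag{1}$$

The loss $l$ and the set $\mathcal Y\subset\mathbb R^m$ are known. The map $\psi:\mathbb R^n\to\mathbb R^d$ and the law of $\xi$ are unknown, and an observation at $x$ returns $\psi(x)+\xi$ with fresh noise.

Wood and Dall'Anese [14] introduce SMDD and study its equilibrium points. Narang et al. [11] study decision-dependent games and learn a parametric distribution map. Gao, Liu and Luo [5] treat the nonparametric model (1). Building on Liu, Li and Sen [10] and on Chen, Menickelly and Scheinberg [2], they propose a trust region (TR) algorithm. At radius $\delta$, it builds a model from $N(\delta)$ regression samples and tests the trial step with $M(\delta)$ value samples per point. It solves the inner problems of the model and of the value estimates to tolerances $\tau_1(\delta)$ and $\tau_2(\delta)$. Write

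$$N\asymp\delta^{-p},\qquad M\asymp\delta^{-q},\qquad \tau_1\asymp\delta^{t_1},\qquad \tau_2\asymp\delta^{t_2}.$$

Theorem 1 of [5] gives $\nabla\Phi(x_k)\to0$ almost surely for $(p,q,t_1,t_2)=(4,4,2,2)$.

In this paper, we find all exponents for which such a theorem holds for the algorithm specified in Section 2. As in [5], the tuning may depend on the dimensions and on the smoothness, concavity and noise constants, but it must work for every instance with those constants. The answer is

$$p>2,\quad q>0,\quad t_1>1,\quad t_2>1,\quad\text{and}\quad\big[\,p\ge4\ \text{ or }\ (q\ge4\text{ and }t_2\ge2)\,\big].\tag{2}$$

Thus either sample size can be reduced, but not both. Two parts of the boundary are of particular interest.

- If $N\asymp\delta^{-4}$ and $\tau_1,\tau_2=o(\delta)$, then $M(\delta)/\log\log(1/\delta)\to\infty$ suffices, while $M=O(\log\log(1/\delta))$ does not. The value errors may therefore be far larger than the decrease being tested. What matters is that the two noise samples are exchangeable, so a good step passes the test with probability almost $1/2$.
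- If $2<p<4$ and $0<q<4$, the algorithm can climb forever, even with exact inner maximization. For any tuning we construct an instance, with absolute problem constants and coercive $\Phi$, on which $\Phi(x_k)\to+\infty$ with probability as close to one as desired.

These results concern almost sure convergence. We do not claim that a smaller sample per iteration reduces the total number of samples.

Several works reduce the classical $\delta^{-4}$ sample size by changing the algorithm or the oracle. Rinaldi, Vicente and Zeffiro [13] obtain $\delta^{-2-\epsilon}$ by changing the power of $\delta$ in the acceptance test, and $\delta^{-\epsilon}$ if common random numbers are also available. Common random numbers are further exploited in [4, 6], but they are not available in (1). Ding, Rinaldi and Vicente [3] use a sequential test, and their analysis already needs good steps to be accepted only with probability $1/2$. Their test still takes order $\delta^{-4}$ samples near the acceptance threshold. On the negative side, Huang and Zhang [7] prove non-convergence of probabilistic direct search with insufficient polling. Our proofs use the random walk view of the radius from [1], the potential function of [2], and Lyapunov functions in the manner of Lamperti [8]. The climbing example is inspired by ratchet models in physics [12].

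Section 2 states the algorithm, the assumptions and two technical lemmas. Section 3 proves the sufficient conditions. Section 4 constructs the counterexamples and deduces (2).

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal B(x,\delta)$ for the closed ball. Limits of functions of $\delta$ are taken as $\delta\downarrow0$. The symbols $\mathbb P_k$ and $\mathbb E_k$ condition on everything before iteration $k$. The constant $K$ depends only on the problem constants and $\delta_{\max}$, and may change from line to line.

## 2 TR Algorithm

We first recall the local linear regression model of [5]. At iteration $k$, draw $u^1,\dots,u^N$ independently and uniformly from the unit ball, and observe $\omega^i=\psi(x^i)+\xi^i$ at $x^i=x_k+\delta_ku^i$. Let $B_k\in\mathbb R^{d\times n}$ be the slope of the affine least squares fit. Adding the residuals to the fit gives

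$$\mathcal L^k(x,y):=\frac1N\sum_{i=1}^N l\big(x,y,\omega^i+B_k(x-x^i)\big),\qquad \Phi^k(x):=\max_{y\in\mathcal Y}\mathcal L^k(x,y).$$

The algorithm uses deterministic rules $N(\delta)\ge n+2$, $M(\delta)\ge1$ and $\tau_1(\delta),\tau_2(\delta)\ge0$, evaluated at the current radius. A *$\tau$-maximizer* is a point of $\mathcal Y$ within distance $\tau$ of the exact maximizer.

**Algorithm 1 (TR).** Choose $x_0$, $0<\delta_0<\delta_{\max}$, $\gamma>1$, $\eta_1,\kappa\in(0,1)$ and $\eta_2>0$. For $k=0,1,\dots$:

1. Build $\mathcal L^k$ from $N$ observations.
2. Take a $\tau_1$-maximizer $y_k$ of $\mathcal L^k(x_k,\cdot)$. Set $g_k=\nabla_x\mathcal L^k(x_k,y_k)$ and $s_k=-\delta_kg_k/\|g_k\|$, with $s_k=0$ if $g_k=0$.
3. Take a $\tau_1$-maximizer $y_k'$ of $\mathcal L^k(x_k+s_k,\cdot)$. Set $\mathrm{pred}_k=\mathcal L^k(x_k,y_k)-\mathcal L^k(x_k+s_k,y_k')$.
4. Draw $M$ fresh observations at each of $x_k$ and $x_k+s_k$. At each point, evaluate the sample average of the loss at one of its $\tau_2$-maximizers. Call the results $v_k$ and $v_k'$.
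5. The iteration *succeeds* if
$$\|g_k\|\ge\eta_2\delta_k,\qquad \mathrm{pred}_k\ge\kappa\|g_k\|\min\{\delta_k,1\},\qquad v_k-v_k'\ge\eta_1\mathrm{pred}_k.\tag{3}$$
In that case set $x_{k+1}=x_k+s_k$ and $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/\gamma$.

This is [5, Algorithm 1] with the step of [5, Lemma 2] and two value samples of equal size. The middle inequality of (3) is presupposed in [5]; we reject the step when it fails. The inner solver may be any measurable, possibly randomized, rule that uses only the data drawn so far.

Put $\bar\kappa=\kappa/\max\{1,\delta_{\max}\}$ and $\mathrm{ared}_k=\Phi(x_k)-\Phi(x_k+s_k)$. Success implies

$$v_k-v_k'\ge\eta_1\bar\kappa\|g_k\|\delta_k\ge\eta_1\bar\kappa\eta_2\delta_k^2.\tag{4}$$

We work under the assumptions of [5].

**Assumption 1.** $\Phi$ is bounded below.

**Assumption 2.** $\psi$ is twice differentiable, $L_0$-Lipschitz and $\ell_0$-smooth. The law of $\xi$ does not depend on $(x,y)$, and $\mathbb E\xi=0$, $\|\xi\|\le R$.

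**Assumption 3.** $\mathcal Y$ is compact and convex, with diameter at most $D$. On $\mathbb R^n\times\mathcal Y\times\mathbb R^d$, the loss is $\ell_1$-smooth, satisfies $\|\nabla l\|\le L_1$, and is $\mu$-strongly concave in $y$.

We call $(n,m,d,L_0,\ell_0,L_1,\ell_1,\mu,D,R)$ the *problem constants*. Theorem 1 of [5] also asserts that the iterates converge to a stationary point. That assertion needs further hypotheses, because these assumptions allow $\Phi=\arctan$. We therefore study the conclusion $\nabla\Phi(x_k)\to0$.

**Definition 1.** A tuple $(p,q,t_1,t_2)\in[0,\infty)^4$ is *admissible* if, for every choice of problem constants, there are $\gamma,\eta_1,\eta_2,\kappa,\delta_{\max}$ and $c_1,\dots,c_4>0$ such that the rules

$$N=\max\{n+2,\lceil c_1\delta^{-p}\rceil\},\qquad M=\lceil c_2\delta^{-q}\rceil,\qquad \tau_1=c_3\delta^{t_1},\qquad \tau_2=c_4\delta^{t_2}\tag{5}$$

give $\nabla\Phi(x_k)\to0$ almost surely. This must hold for every instance satisfying Assumptions 1–3 with those constants, every $(x_0,\delta_0)$, and every inner solver.

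We use the following fact [9, Lemma 4.3]. If $F$ is $\ell$-smooth and $\mu$-strongly concave in $y\in\mathcal Y$, then $\Phi_F:=\max_yF(\cdot,y)$ is $(\ell+\ell^2/\mu)$-smooth, and its gradient is $\nabla_xF$ at the maximizer.

**Lemma 1.** *Let $F$ and $\tilde F$ be smooth and $\mu$-strongly concave in $y$, and let $F$ be $\ell$-smooth. Let $y,\tilde y$ be their maximizers at $x$, and put $\Theta=\|\nabla F(x,\tilde y)-\nabla\tilde F(x,\tilde y)\|$. Then*

$$\|y-\tilde y\|\le\Theta/\mu,\qquad\|\nabla\Phi_F(x)-\nabla\Phi_{\tilde F}(x)\|\le(1+\ell/\mu)\Theta.$$

*Proof.* Strong concavity and the two optimality conditions give

$$\mu\|y-\tilde y\|^2\le\langle\nabla_yF(x,\tilde y)-\nabla_yF(x,y),y-\tilde y\rangle\le\langle\nabla_yF(x,\tilde y)-\nabla_y\tilde F(x,\tilde y),y-\tilde y\rangle.$$

This proves the first bound. The second follows from $\|\nabla_xF(x,y)-\nabla_x\tilde F(x,\tilde y)\|\le\ell\|y-\tilde y\|+\Theta$. ∎

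Let $a_k=\mathbb P_k(\text{iteration }k\text{ succeeds})$ and $J_k=\log_\gamma(\delta_{\max}/\delta_k)$. When $J_k\ge1$, success lowers $J_k$ by one and failure raises it by one.

**Lemma 2.** *(i) The event that $J_k\to\infty$ and $a_k\ge\frac12-J_k^{-2}$ for all large $k$ has probability zero.*

*(ii) Suppose that $a_k<1$ always, and that $a_k\le\frac12-J_k^{-1}$ whenever $J_k\ge j_0$, for a constant $j_0$. Then $\sum_k\|x_{k+1}-x_k\|\le1$ with positive probability.*

*Proof.* **Part (i).** If $J_k=j\ge5$ and $a_k\ge\frac12-j^{-2}$, then

$$\mathbb E_k\log J_{k+1}-\log j\le\tfrac12\log(1-j^{-2})+j^{-2}\log\frac{j+1}{j-1}\le-\frac1{2j^2}+\frac2{j^2(j-1)}\le0.$$

Start at a fixed time at which both conditions hold, and stop when one fails. The stopped process $\log J_k$ is a nonnegative supermartingale, so it almost surely does not tend to infinity. A union over starting times gives (i).

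**Part (ii).** Enlarge $j_0\ge2$ so that $\delta_{\max}\gamma^{-j}\le j^{-3}$ for $j\ge j_0$. With positive probability the first $k_0=\lceil2j_0\rceil$ iterations fail. Condition on this event. If $J_k=j\ge j_0$, then

$$\mathbb E_k\frac1{J_{k+1}}\le\frac1j-\frac1{j(j^2-1)}\le\frac1j-\delta_k.$$

Hence $1/J_k+\sum_{k_0\le i<k}\delta_i$, stopped when $J_k<j_0$, is a nonnegative supermartingale with initial value at most $1/(2j_0)$. With probability at least $1/2$ it stays below $1/j_0$ forever. It is then never stopped, and the path has length at most $1/j_0$. ∎

The proof of (i) applies to any process that moves by $\pm1$ when it is large.

## 3 Convergence Analysis

Assumptions 1–3 are in force in this section. We begin with the errors of the value estimates and of the model. For an independent noise sample $\Xi=(\xi^1,\dots,\xi^M)$, let

$$\mathcal L_\Xi(x,y)=\frac1M\sum_{i=1}^M l(x,y,\psi(x)+\xi^i),\qquad\Phi_\Xi(x)=\max_{y\in\mathcal Y}\mathcal L_\Xi(x,y).$$

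The noise samples $\Xi,\Xi'$ in Step 4 are independent of each other and of Steps 1–3, and

$$|v_k-\Phi_\Xi(x_k)|\le L_1\tau_2,\qquad|v_k'-\Phi_{\Xi'}(x_k+s_k)|\le L_1\tau_2.\tag{6}$$

**Proposition 1.** *The functions $\Phi$ and $\Phi_\Xi$ are $K$-Lipschitz and $K$-smooth. For every fixed $x$ and every $t>0$,*

$$\mathbb E|\Phi_\Xi(x)-\Phi(x)|\le K/\sqrt M,\qquad\mathbb P\big(\|\nabla\Phi_\Xi(x)-\nabla\Phi(x)\|>t\big)\le Ke^{-Mt^2/K}.$$

*Proof.* By the chain rule, $\mathcal L$ and $\mathcal L_\Xi$ are $K$-Lipschitz and $K$-smooth. This gives the first claim. Apply Lemma 1 with $F=\mathcal L_\Xi$ and $\tilde F=\mathcal L$. The point $\tilde y$ is deterministic, so $\Theta$ is the norm of an average of bounded, centered, independent vectors. Hoeffding's inequality in each coordinate gives the tail bound. Moreover,

$$|\Phi_\Xi(x)-\Phi(x)|\le|\mathcal L_\Xi(x,\tilde y)-\mathcal L(x,\tilde y)|+L_1\Theta/\mu.$$

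The difference in the first term averages independent centered variables bounded by $2L_1R$. Both terms therefore have mean at most $K/\sqrt M$. ∎

Let $\bar u$ and $\hat\Sigma$ be the empirical mean and covariance of the $u^i$. Define

$$b=\Big[\frac1N\sum_i\xi^i(u^i-\bar u)^\top\Big]\hat\Sigma^{-1},\qquad\mathcal G=\Big\{\hat\Sigma\succeq\frac{I}{2(n+2)}\Big\},$$

$$\mathcal E_k=\max\Big\{\|g_k-\nabla\Phi(x_k)\|,\ \sup_{x\in\mathcal B(x_k,\delta_k)}\|\nabla\Phi^k(x)-\nabla\Phi(x_k)\|\Big\}.$$

**Proposition 2.** *For every $t>0$,*

$$\mathbb P_k(\mathcal G^c)\le Ke^{-N/K},\qquad\mathbb P_k\big(\mathcal G,\ \sqrt N\|b\|\ge t\big)\le Ke^{-t^2/K}.\tag{7}$$

*Moreover, $\mathbb E_k[\mathcal E_k\mathbf 1_{\mathcal G}]\le K\big(\delta_k+\tau_1+1/(\delta_k\sqrt N)\big)$.*

*Proof.* The $u^i$ have covariance $I/(n+2)$, and the bracket in $b$ equals $\frac1N\sum_i\xi^i(u^i)^\top-\bar\xi\bar u^\top$. So (7) follows from Hoeffding's inequality.

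Write $\delta=\delta_k$ and $e=\|B_k-\nabla\psi(x_k)\|$. The Taylor remainder of $\psi$ on the trust region is at most $\ell_0\delta^2/2$. The least squares formula then gives $e\le\|b\|/\delta+K\delta$ on $\mathcal G$. For $x\in\mathcal B(x_k,\delta)$,

$$\|\omega^i+B_k(x-x^i)-\psi(x)-\xi^i\|\le\ell_0\delta^2+2\delta e,\qquad\|B_k-\nabla\psi(x)\|\le e+\ell_0\delta.$$

Let $\Xi_0$ be the noise sample of the regression. The chain rule gives $\|\nabla\mathcal L^k-\nabla\mathcal L_{\Xi_0}\|\le K(\delta+e)$ on $\mathcal B(x_k,\delta)\times\mathcal Y$. By Lemma 1 with $F=\mathcal L_{\Xi_0}$, a bound of the same form holds for $\|\nabla\Phi^k-\nabla\Phi_{\Xi_0}\|$. Also,

$$\|g_k-\nabla\Phi^k(x_k)\|\le\ell_1(1+\|B_k\|)\min\{\tau_1,D\}\le K(\tau_1+e).$$

Hence $\mathcal E_k\le K(\delta+\tau_1+e)+\|\nabla\Phi_{\Xi_0}(x_k)-\nabla\Phi(x_k)\|$. Take expectations on $\mathcal G$, using (7) and Proposition 1. ∎

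The next lemma gives two lower bounds on the success probability. The first does not require accurate value estimates.

**Lemma 3.** *Suppose $\tau_1,\tau_2=o(\delta)$. For each $\epsilon>0$ there are $\delta_\epsilon,K_\epsilon>0$ such that, whenever $\|\nabla\Phi(x_k)\|\ge\epsilon$ and $\delta:=\delta_k\le\delta_\epsilon$,*

$$\mathbb P_k\big(\text{success and }\mathrm{ared}_k\ge\tfrac12\epsilon\delta\big)\ge\max\Big\{\frac12-K_\epsilon e^{-M/K_\epsilon},\ 1-\frac{K_\epsilon}{\delta\sqrt M}\Big\}-K_\epsilon\Big(\delta+\frac1{\delta\sqrt N}\Big).$$

*Proof.* Fix $\theta\in(0,1/8]$ with $1-4\theta\ge\kappa(1+\theta)$ and $1-7\theta\ge\eta_1(1+4\theta)$. Put $G=\|\nabla\Phi(x_k)\|$. By Proposition 2 and Markov's inequality,

$$\mathbb P_k(\mathcal E_k>\theta\epsilon)\le K_\epsilon\big(\delta+1/(\delta\sqrt N)\big).$$

Suppose that $\mathcal E_k\le\theta\epsilon$. Then $-\langle\nabla\Phi(x_k),s_k\rangle$ is within $2\theta\epsilon\delta$ of $G\delta$. It is also within $\theta\epsilon\delta+2L_1\tau_1$ of $\mathrm{pred}_k$ and within $K\delta^2$ of $\mathrm{ared}_k$. For small $\delta$, both $\mathrm{pred}_k$ and $\mathrm{ared}_k$ therefore lie in $[(1-4\theta)G\delta,(1+4\theta)G\delta]$. In particular, the first two tests in (3) hold and $\mathrm{ared}_k\ge\epsilon\delta/2$. If in addition

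$$\Phi_\Xi(x_k)-\Phi_{\Xi'}(x_k+s_k)\ge\mathrm{ared}_k-2\theta\epsilon\delta,\tag{8}$$

then (6) gives $v_k-v_k'\ge(1-7\theta)G\delta$, and the third test holds.

Condition on Steps 1–3. By Proposition 1 and Markov's inequality, (8) has probability at least $1-K_\epsilon/(\delta\sqrt M)$. For small $\delta$, smoothness shows that (8) also holds whenever

$$\Phi_\Xi(x_k)\ge\Phi_{\Xi'}(x_k)\qquad\text{and}\qquad\|\nabla\Phi_{\Xi'}(x_k)-\nabla\Phi(x_k)\|\le\theta\epsilon.$$

The first event has probability at least $1/2$ by exchangeability. The second fails with probability at most $K_\epsilon e^{-M/K_\epsilon}$. ∎

**Theorem 1.** *Suppose Assumptions 1–3 hold. There is $C_*$, depending only on the problem constants and $\gamma,\eta_1,\kappa,\delta_{\max}$, with the following property. Let $\eta_2\ge C_*$ and $\tau_1,\tau_2=o(\delta)$, and assume one of the following:*

- *(A) $N\ge C_*\delta^{-4}$ and $\tau_1\le\delta$ on $(0,\delta_{\max}]$, and $M/\log\log(1/\delta)\to\infty$;*
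- *(B) $M\ge\delta^{-4}$ and $\tau_2\le\delta^2$ on $(0,\delta_{\max}]$, and $\delta^2N\to\infty$.*

*Then, almost surely, $\sum_k\delta_k^2<\infty$ and $\nabla\Phi(x_k)\to0$.*

*Proof.* **Step 1: a supermartingale.** For $A\ge1$ to be chosen, set $C_*=A\gamma^2/(\eta_1\bar\kappa)$ and

$$\Psi_k=\Phi(x_k)+A\delta_k^2,\qquad Y_k=\mathbf 1_{\text{success}}\,(\mathrm{ared}_k-A\gamma^2\delta_k^2).$$

The update rule gives $\Psi_k-\Psi_{k+1}\ge A(1-\gamma^{-2})\delta_k^2+Y_k$. We claim that the negative part satisfies $\mathbb E_kY_k^-\le K_1\delta_k^2$, with $K_1$ independent of $A$.

Under (A), success implies $\mathrm{ared}_k\ge\eta_2\delta_k^2-\delta_k\mathcal E_k-K\delta_k^2$. Use this on $\mathcal G$, and use $\mathrm{ared}_k\ge-K\delta_k$ on $\mathcal G^c$. Since $\mathbb P_k(\mathcal G^c)\le K/N$,

$$\mathbb E_kY_k^-\le\delta_k\mathbb E_k[\mathcal E_k\mathbf 1_{\mathcal G}]+K\delta_k^2+(A\gamma^2\delta_k^2+K\delta_k)K\delta_k^4/C_*\le K_1\delta_k^2.$$

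Under (B), inequality (4) gives $Y_k^-\le|v_k-\Phi(x_k)|+|v_k'-\Phi(x_k+s_k)|$. The claim then follows from (6) and Proposition 1.

Choosing $A=(K_1+1)/(1-\gamma^{-2})$, we obtain

$$\mathbb E_k[\Psi_k-\Psi_{k+1}]\ge\delta_k^2+\mathbb E_kY_k^+.\tag{9}$$

**Step 2: the gradient limit.** Fix $\epsilon>0$. For small $\delta_k$, the bound in Lemma 3 is at least $\frac12-J_k^{-2}\ge\frac14$. Under (A) this holds because $M(\delta_k)/\log J_k\to\infty$ as $\delta_k\to0$. Under (B) the bound tends to one. Consequently $\mathbb E_kY_k^+\ge\epsilon\delta_k/16$ whenever $\|\nabla\Phi(x_k)\|\ge\epsilon$ and $\delta_k$ is below a deterministic threshold. Since $\Psi_k$ is bounded below, summing (9) shows that almost surely

$$\sum_k\delta_k^2<\infty,\qquad\sum_k\delta_k\mathbf 1\{\|\nabla\Phi(x_k)\|\ge\epsilon\}<\infty.$$

In particular $J_k\to\infty$. Lemma 2(i) then implies that $\|\nabla\Phi(x_k)\|<\epsilon$ infinitely often. Comparing $x_k$ with the next such iterate gives

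$$\|\nabla\Phi(x_k)\|\le\epsilon+K\sum_{i\ge k}\delta_i\mathbf 1\{\|\nabla\Phi(x_i)\|\ge\epsilon\}.$$

Hence $\limsup_k\|\nabla\Phi(x_k)\|\le\epsilon$ almost surely. Let $\epsilon\downarrow0$ along a sequence. ∎

Theorem 1 shows that one accurate safeguard is enough. Under (A) the gradient test controls increases of $\Phi$, and under (B) the ratio test does.

## 4 Counterexamples

In all examples, $m=d=1$, $\psi\equiv0$ and $\mathcal Y=[0,1]$. The loss depends on $y$ only through the summand $\varphi(y)=-y-y^2/2$, whose maximizer is $0$. Note that $B_k=b/\delta_k$. The examples depend on the parameters and rules of the algorithm, but their problem constants are absolute.

### 4.1 Three examples on which the algorithm stalls

**Theorem 2.** *Fix any algorithm parameters and $\delta_0$. Suppose that one of the following holds:*

- *(i) $\delta^2N(\delta)$ is bounded on $(0,\delta_{\max}]$;*
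- *(ii) $M(\delta)=O(\log\log(1/\delta))$;*
- *(iii) for some $c>0$ and $i\in\{1,2\}$, $\tau_i(\delta)\ge c\delta$ on $(0,\delta_{\max}]$.*

*Then there are an instance with $n=1$, satisfying Assumptions 1–3 with absolute constants, and an inner solver, such that the iterates from $x_0=0$ converge to a nonstationary point with positive probability. In (i) and (ii) the solver is exact.*

*Proof.* In each case $\Phi$ will be a positive multiple of $\sin x$, so it suffices to show that the path has length at most one with positive probability. Below, $\theta\in(0,1)$ is small.

**Part (i).** Let $l=\theta\sin x-\sin\omega+\varphi(y)$, with $\xi=\pm\pi$ equally likely. The value estimates are exact, so $v_k-v_k'\le\theta\delta_k$. Also,

$$g_k=\theta\cos x_k+T_N/\delta_k,\qquad T_N:=\frac bN\sum_i\cos(bu^i).$$

By (4), success implies $\sqrt N|T_N|\le C\theta$, where $C$ does not depend on $\theta$ or $k$.

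As $N\to\infty$, $\sqrt NT_N$ converges in law to $\mathcal N(0,3\pi^2)$. Now fix $N\ge3$ and noise values that are not all equal. Then $T_N$ is real analytic in $(u^i)$ on the connected set of nonconstant vectors in $\mathbb R^N$. It equals $-\pi$ at $u^i=\xi^i/\pi$, so it is nonzero almost everywhere. Hence $\mathbb P(T_N=0)=2^{1-N}\le1/4$.

These two facts give $t>0$ with $\mathbb P(\sqrt N|T_N|\le t)\le1/3$ for all $N\ge3$. For small $\theta$ we get $a_k\le1/3$, and Lemma 2(ii) applies.

**Part (ii).** Let $l=\omega+\frac12(1-\cos\omega)\sin x+\varphi(y)$. Let $\xi$ be $0$ with probability $1-\theta$, and uniform on $[-1,1]$ otherwise.

If all $2M$ noise values in Step 4 vanish, then $v_k=v_k'$ and the iteration fails. In particular $a_k<1$. Conditionally on the complementary event, $U=\Phi_\Xi(x_k)-\Phi_{\Xi'}(x_k)$ is symmetric. Its conditional density is at most $M$, because at least one noise value is uniform and $\partial_\omega l\ge1/2$. Since $v_k-v_k'\le U+\delta_k$,

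$$a_k\le\tfrac12-\tfrac12(1-\theta)^{2M}+M\delta_k.$$

For large $J_k$ we have $M\le C\log J_k$. Choose $\theta$ so that this implies $(1-\theta)^{2M}\ge J_k^{-1/2}$. Lemma 2(ii) applies again.

**Part (iii).** We may assume $c\delta_{\max}\le1$. Let $l=\theta\sin x+\varphi(y)$ and $\xi=0$, with $\theta<\eta_1(c-\theta)$. All inner solutions are exact except one.

If $i=1$, the solver returns $y_k'=c\delta_k$. Then $\eta_1\mathrm{pred}_k\ge\eta_1(c-\theta)\delta_k>v_k-v_k'$. If $i=2$, it returns $c\delta_k$ when computing $v_k$. Then $v_k-v_k'\le(\theta-c)\delta_k<0$. In both cases every iteration fails. ∎

### 4.2 An example on which the algorithm climbs to infinity

Fix $2<p<4$ and arbitrary algorithm parameters. At a suitable small scale, the ratio test will act as a fair coin, and regression noise alone will often pass the gradient test. On a sawtooth, a run of radius increases can then carry the iterate up a steep face, whereas climbing a long gentle face is much harder. This produces a drift in one direction, and the drift survives a slight uphill tilt. We prove this for a limiting chain and then transfer it to the algorithm.

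A *step chain* is a Markov chain $(Z_k,r_k)$ with $Z_k\in\mathbb R^2$, $r_k\in\gamma^{\mathbb Z}$ and $r_k\le r_{\max}\in\{\gamma,\gamma^2,\dots,\infty\}$. From $(z,r)$ it succeeds with probability $a(z,r)$. It then moves a distance at most $r$ and takes radius $\min\{\gamma r,r_{\max}\}$. Otherwise it goes to $(z,r/\gamma)$. For a start at $(z,1)$, define the return time and the excursion length by

$$T=\inf\{k\ge1:r_k=1\},\qquad\Lambda=\sum_{k<T}r_k.$$

Let $a_0$ be the midpoint of $1/(1+\gamma)$ and $1/2$.

**Lemma 4.** *Suppose that, for some $\rho_0\ge\gamma$, some $C_0$ and all $z$:*

- *(H1) $a(z,r)\ge a_0$ for $r\le1$;*
- *(H2) $a(z,r)\le2/3$ for $r\ge1$;*
- *(H3) $a(z,r)\le C_0\exp(-r^{4-p}/C_0)$ for $\rho_0\le r\le\sqrt{r_{\max}}$.*

*Then there are $C_1,\alpha>0$, depending only on $\gamma,p,C_0$, such that $\mathbb P(\Lambda>t)\le C_1e^{-t^\alpha}$ for every starting point and all $t\ge\rho_0^{C_1}$.*

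*Proof.* Fix $\rho=\gamma^j\le r_{\max}$ with $j\ge1$. From any state with radius at most $\rho$, let $\Lambda_\rho$ be the sum of the radii before the first time $k\ge1$ at which $r_k=1$ or $r_k>\rho$.

Below radius one, (H1) gives $\mathbb E_kr_{k+1}-r_k\ge cr_k$, where $c=a_0\gamma+(1-a_0)/\gamma-1>0$. A start below one thus has $\mathbb E\Lambda_\rho\le1/c$. Above one, $j$ consecutive failures end the excursion, so (H2) gives $\mathbb E\Lambda_\rho\le\rho j3^j$. Hence $\mathbb E\Lambda_\rho\le\rho^{m_1}$ from every state, for some $m_1\ge1$ depending only on $\gamma$.

Each summand is at most $\rho$. Applying Markov's inequality and restarting whenever the accumulated sum exceeds $2\rho^{m_1}$ gives $\mathbb P(\Lambda_\rho>3i\rho^{m_1})\le2^{-i}$ for integers $i\ge0$. The expected number of visits to radius $\rho$ before stopping is also at most $\rho^{m_1}$. Therefore

$$\mathbb P(\Lambda>t)\le2^{1-t/(3\rho^{m_1})}+\mathbf 1\{\rho<r_{\max}\}\,\rho^{m_1}\sup_za(z,\rho).$$

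Let $t\ge\rho_0^{8m_1}$. If $t>r_{\max}^{2m_1}$, take $\rho=r_{\max}$. Otherwise take the largest power of $\gamma$ not exceeding $t^{1/(4m_1)}$. This power lies in $[\rho_0,\sqrt{r_{\max}}]$, so (H3) applies. The claim follows for any positive $\alpha<\min\{1/2,(4-p)/(4m_1)\}$. ∎

Fix $\sigma>0$ with $\frac12-\eta_2^2/(4\sigma^2)>a_0$. The *Gaussian step* with slope $w\in\mathbb R^2$ and radius $r$ draws

$$G=w+\sigma r^{p/2-1}\Gamma,\qquad\Gamma\sim\mathcal N(0,I_2),$$

and an independent fair coin. It succeeds if $\|G\|\ge\eta_2r$ and the coin shows heads, and it then moves by $-rG/\|G\|$. The Gaussian density and tail bounds show that its success probability $a$ satisfies

$$\frac12-\frac{\eta_2^2r^{4-p}}{4\sigma^2}\le a\le\frac12,\qquad\text{and}\qquad a\le\exp\Big(-\frac{\eta_2^2r^{4-p}}{8\sigma^2}\Big)\ \text{ if }r\ge\frac{2\|w\|}{\eta_2}.\tag{10}$$

For $f\in C^1(\mathbb R)$ with bounded derivative, the *Gaussian chain of $f$* takes these steps with $w=(f'(z_1),0)$ and $r_{\max}=\infty$. Lemma 4 applies to it with $\rho_0=\max\{\gamma,2\|f'\|_\infty/\eta_2\}$, and with $C_1,\alpha$ independent of $f$. Moreover, $T<\infty$ almost surely. Indeed, $T=\infty$ and $\Lambda<\infty$ force $r_k\to0$, which (10) and Lemma 2(i) exclude.

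**Proposition 3.** *For every $\lambda\in(0,1]$ there are $P,c_*>0$, a $P$-periodic $f\in C^2$ with $|f''|\le\lambda$, and a Lipschitz function $S$ with $S(t)-t$ being $P$-periodic, such that the following holds. With $H(z)=S(z_1)+z_2$, the Gaussian chain of $f$ started at any $(z,1)$ satisfies*

$$\mathbb E\,H(Z_T)\ge H(z)+c_*.$$

*Proof.* By symmetry, the second coordinate of $Z_T-z$ has mean zero. Let $X$ be the first coordinate, and put $t=z_1$. It suffices to find $S$ with a positive, bounded, periodic derivative such that $\mathbb E[S(t+X)-S(t)]$ is bounded below by a positive constant. We can then divide $S$ by its mean slope. Constants $c,C$ below do not depend on the large parameter $W$.

**Step 1: the construction.** Fix $m_0\ge2+\max\{2,2C_1,3/\alpha\}$ and put

$$P=W^{m_0},\qquad\theta=\frac{\lambda W^2}{2\pi P},\qquad V=W^{3-p/2},\qquad\beta=\frac VP.$$

Since $2<p<4$,

$$W^{4-p}=o(V),\qquad\beta=o(\theta).\tag{11}$$

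Define $f$ and $S$ through the $P$-periodic extensions of

$$f'(t)=\frac{\lambda W}{\pi}\sin^2\Big(\frac{\pi t}W\Big)\mathbf 1_{[0,W]}(t)-\theta\quad\text{on }[0,P),\qquad S'(t)=e^{-\beta(t-2W)}\quad\text{on }[2W-P,2W).$$

The function $f'$ has mean zero, $|f'|\le W$ and $|f''|\le\lambda$. Also $1\le S'\le e^V$, and $\log S'(t)+\beta t$ is nondecreasing. The last property gives

$$S(t+u)-S(t)\ge S'(t)\frac{1-e^{-\beta u}}\beta\ge S'(t)(u-\beta u^2)\qquad\text{for }|u|\le1/\beta.\tag{12}$$

Since $|X|\le\Lambda$, we always have

$$S(t+X)-S(t)\ge-2S'(t)/\beta-e^V\Lambda\mathbf 1\{\Lambda>1/\beta\}.\tag{13}$$

For large $W$, we have $\rho_0\le W^2$ and $1/\beta\ge W^{m_0-2}$. By Lemma 4, the last term of (13) has mean absolute value at most $Ce^{V-W^3/2}\le e^{-W}$.

**Step 2: a start on the gentle face, $t\in[2W,P-W]$.** Run the chain with constant slope $(-\theta,0)$ using the same randomness. Let $X^0$ and $\Lambda^0$ be its first-coordinate displacement and excursion length. The two excursions coincide on $\{\Lambda^0\le W\}$. As $\theta\le1$, Lemma 4 bounds the tail of $\Lambda^0$ uniformly in $W$.

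Every step of the constant-slope chain has nonnegative mean in the first coordinate. This is because the density of $G$ at $(-g_1,g_2)$ exceeds that at $(g_1,g_2)$ when $g_1>0$. With $\phi_\sigma$ the density of $\mathcal N(0,\sigma^2I_2)$, the first step has mean

$$\frac12e^{-\theta^2/(2\sigma^2)}\int_{\|g\|\ge\eta_2}\frac{g_1}{\|g\|}\sinh\Big(\frac{\theta g_1}{\sigma^2}\Big)\phi_\sigma(g)\,dg\ge c\theta.$$

Since $\mathbb E\Lambda^0<\infty$, we may sum over the excursion and obtain $\mathbb EX^0\ge c\theta$. Use (12) on $\{\Lambda^0\le W\}$ and (13) on its complement:

$$\mathbb E[S(t+X)-S(t)]\ge S'(t)\Big(c\theta-\beta\,\mathbb E(\Lambda^0)^2-\mathbb E\big[(\Lambda^0+2/\beta)\mathbf 1\{\Lambda^0>W\}\big]\Big)-e^{-W}.$$

The last expectation decays faster than every power of $W$. By (11), the right side is at least $c\theta/2$ for large $W$.

**Step 3: a start near the steep face, $t\in[-W,2W)$.** We claim that

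$$\mathbb P(X\ge4W)\ge\exp(-CW^{4-p}).\tag{14}$$

Choose $j$ with $W\le\gamma^j<\gamma W$, and let $j'=\lceil8+2\gamma/(\gamma-1)\rceil$. Consider an excursion with three phases.

1. The first $j$ steps succeed, in arbitrary directions. Their total length is at most $\gamma W/(\gamma-1)$. At radius $r\ge1$, it suffices to have heads and $\sigma\Gamma_2\ge\eta_2r^{2-p/2}$. This has probability at least $\exp(-Cr^{4-p})$.
2. In each of the next $j'$ steps, the coin shows heads, $|\Gamma_2|\le1$, and $\sigma\Gamma_1\le-(1+\sigma+\eta_2)r^{2-p/2}$. Here $W\le r\le CW$, so $G_1\le-(\sigma+\eta_2)r$ and $|G_2|\le\sigma r$. Each such step succeeds, moves right by at least $W/2$, and has probability at least $\exp(-CW^{4-p})$.
3. The last $j+j'$ steps fail. This has probability at least $2^{-j-j'}$.

This excursion has $X\ge4W$. Multiplying the probabilities and summing the geometric series in the exponent proves (14).

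For large $W$, we have $S'(t)\le2$ and $S'\ge e^V/2$ on $[2W,2W+1]$. Using (13) off the event in (14), we get

$$\mathbb E[S(t+X)-S(t)]\ge\tfrac12\exp(V-CW^{4-p})-4/\beta-e^{-W}.$$

By (11), this is at least one for large $W$. Steps 2 and 3 cover a full period. ∎

We now realize this drift in Algorithm 1.

**Theorem 3.** *Fix any algorithm parameters, $x_0\in\mathbb R^2$, $\delta_0\in\{\delta_{\max}\gamma^{-j}:j=1,2,\dots\}$ and $\epsilon\in(0,1)$. Let $N$ be as in (5) with $2<p<4$ and any $c_1>0$. Suppose that one of the following holds:*

- *(a) $M(\delta)\to\infty$ and $\delta^4M(\delta)\to0$;*
- *(b) $\tau_2(\delta)/\delta^2\to\infty$.*

*Then there are an instance with $n=2$ and coercive $\Phi$, satisfying Assumptions 1–3 with absolute constants, and an inner solver, such that with probability at least $1-\epsilon$,*

$$\Phi(x_k)\to+\infty\qquad\text{and}\qquad\inf_k\|\nabla\Phi(x_k)\|>0.$$

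*In case (a) the solver is exact.*

*Proof.* **Step 1: the instance.** Apply Proposition 3 with $\lambda=\min\{1,(1-\kappa)\eta_2\}$. For $\nu\in(0,1]$ and a small $\delta_*\le1$ of the form $\delta_{\max}\gamma^{-j}$, let

$$F(z)=f(z_1)+\nu(z_1+z_2),\qquad h=\tfrac12\sigma\sqrt{c_1}\,\delta_*^{2-p/2}.$$

Then $\nu\le\|\nabla F\|\le\bar w:=\|f'\|_\infty+2$. Fix a smooth function $\chi$ equal to $\operatorname{sign}\omega$ for $|\omega|\ge1/2$. Let $\xi=\pm1$ be equally likely, and set

$$l(x,y,\omega)=\delta_*^2F(x/\delta_*)+h\omega+\chi(\omega)+\varphi(y).$$

Thus $\Phi(x)=\delta_*^2F(x/\delta_*)$. We make it coercive in Step 5.

The inner problems of the model are solved exactly. In case (a), so are those of the value estimates. In case (b), the latter return independent uniform points $y,y'\in[0,\min\{1,\tau_2\}]$. Then $(Z_k,r_k)=(x_k,\delta_k)/\delta_*$ is a step chain with $r_{\max}=\delta_{\max}/\delta_*$.

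**Step 2: one iteration.** At state $(z,r)$, put $\delta=\delta_*r$ and

$$\zeta=\frac{hb^\top}{\delta_*^2r}=\frac\sigma2r^{p/2-1}\sqrt{c_1\delta^{-p}}\,b^\top,\qquad Q=\frac{(1+h)(\bar\xi-\bar\xi')+\varphi(y)-\varphi(y')}{\delta_*^2},$$

where $\bar\xi,\bar\xi'$ are the means of $\Xi,\Xi'$. The variable $Q$ is symmetric and independent of the regression data, and $v_k-v_k'=\mathrm{ared}_k+\delta_*^2Q$.

If $\|b\|<1/4$, the $\chi$ terms of the model are constant on the trust region. Then $g_k=\delta_*G$ with $G=\nabla F(z)+\zeta$. The rescaled step $\hat s=-rG/\|G\|$ and prediction $\Pi=\mathrm{pred}_k/\delta_*^2$ satisfy

$$\Pi=F(z)-F(z+\hat s)-\langle\zeta,\hat s\rangle,\qquad\big|\Pi-r\|G\|\big|\le\lambda r^2/2.$$

By the choice of $\lambda$, the inequality $\|G\|\ge\eta_2r$ implies $\Pi\ge\kappa r\|G\|$. So, on $\{\|b\|<1/4\}$, success is equivalent to

$$\|G\|\ge\eta_2r\qquad\text{and}\qquad Q+(1-\eta_1)\Pi+\langle\zeta,\hat s\rangle\ge0.\tag{15}$$

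Fix $r$ and let $\delta_*\to0$. The central limit theorem gives $\sqrt Nb^\top\Rightarrow\mathcal N(0,4I_2)$, so $\zeta\Rightarrow\sigma r^{p/2-1}\Gamma$.

Also $|Q|\to\infty$ in probability. In case (a), this follows from the central limit theorem and $\delta_*^2\sqrt M\to0$. In case (b), the density of $Q$ is at most $\delta_*^2/\min\{1,\tau_2\}\to0$. The other terms in (15) are tight, so its second condition becomes an independent fair coin. We have proved:

(★) *If $r$ is fixed, $\delta_*\to0$, and $z,\nu$ vary so that $\nabla F(z)\to w$, then the success indicator and the displacement converge jointly in law to those of the Gaussian step with slope $w$.*

**Step 3: the hypotheses of Lemma 4.** Let $\rho_0=\max\{\gamma,2\bar w/(\eta_1\bar\kappa\eta_2)\}$. For $r\ge\rho_0$, success and (4) imply $Q\ge\eta_1\bar\kappa\eta_2r^2-\bar wr>0$. Hence $a(z,r)\le1/2$ for these radii. Success also implies $\|b\|\ge1/4$ or $\|\zeta\|\ge\eta_2r/2$. By (7),

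$$a(z,r)\le Ce^{-N/C}+Ce^{-r^{4-p}/C}.$$

If $r\le\sqrt{r_{\max}}$, then $N\ge c_1\delta_{\max}^{-p}r^p$. Since $p>4-p$, (H3) holds with $C_0$ independent of $\nu$ and $\delta_*$.

Next let $c=\min\{1/(2\eta_2),(1-\eta_1)\kappa/2\}$. If $r\le c\nu$, $\|\zeta\|\le c\nu$, $\|b\|<1/4$ and $Q\ge0$, then $\|G\|\ge\nu/2$ and (15) holds. By (7),

$$a(z,r)\ge\tfrac12-C_\nu r^{p-2}\qquad\text{for }r\le c\nu,\tag{16}$$

with $C_\nu$ independent of $\delta_*$. This gives (H1) below a radius that depends on $\nu$ but not on $\delta_*$.

For fixed $\nu$, only finitely many radii remain to be checked in (H1) and (H2). By (★), (10) and the bound $\|\nabla F\|\le\bar w$, both conditions hold at those radii, uniformly in $z$, once $\delta_*$ is small.

We can therefore choose $\nu_i\to0$ and $\delta_{*,i}\to0$ so that all the resulting chains satisfy Lemma 4 with the same constants. Their excursion lengths have uniformly bounded second moments. By (16) and Lemma 2(i), their return times are almost surely finite.

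**Step 4: the drift persists.** We claim that, for large $i$,

$$\mathbb E\,H(Z_T)\ge H(z)+c_*/2\qquad\text{from every start }(z,1).\tag{17}$$

Otherwise (17) fails at points $z^{(i)}$ along a subsequence. The transitions and the increments of $H$ are invariant under translations by $P\mathbb Z\times\mathbb R$, so we may assume $z^{(i)}\to z$. By (★) and induction, any fixed number of steps converges in law to the same steps of the Gaussian chain of $f$ started at $(z,1)$. That chain has $T<\infty$, so $Z_T$ converges in law. Since $H$ is Lipschitz and the excursion lengths are uniformly integrable, the expectations converge. This contradicts Proposition 3.

Fix $i$ for which (17) holds, $h\le1$, $\delta_*\bar w\le1/2$ and $\delta_*\le\delta_0$. By (H2) and the finiteness of $r_{\max}$, the chain reaches radius one almost surely. Let $T_0<T_1<\cdots$ be its visits to that radius, and let $\Lambda_j$ be the successive excursion lengths. The strong law for martingale differences with bounded second moments and the Borel–Cantelli lemma give, almost surely,

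$$\liminf_j\frac{H(Z_{T_j})}j\ge\frac{c_*}2,\qquad\limsup_j\frac{\Lambda_1+\dots+\Lambda_j}j\le C,\qquad\frac{\Lambda_j}j\to0.$$

The function $H(z)-z_1-z_2$ is bounded. Hence, for a deterministic $c'>0$, almost surely

$$x_{k,1}+x_{k,2}\to+\infty,\qquad x_{k,1}+x_{k,2}\ge c'\|x_k\|\ \text{ for all large }k.$$

In particular $\Phi(x_k)\to+\infty$, while $\|\nabla\Phi\|\ge\nu\delta_*$ everywhere.

**Step 5: coercivity.** For a large constant $K_0$, with probability at least $1-\epsilon$, all trust regions lie in the closed convex set

$$\mathcal C=\{x:\ c'\|x\|\le x_1+x_2+K_0\}.$$

Add to the loss the Moreau envelope

$$\mathrm{pen}(x)=\min_{x'}\big\{\operatorname{dist}(x',\mathcal C)+\tfrac12\|x-x'\|^2\big\}.$$

It is $1$-Lipschitz and $1$-smooth, vanishes on $\mathcal C$, and is at least $\operatorname{dist}(x,\mathcal C)-\frac12$. On the event above, the run of the algorithm is unchanged.

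The old primal function $\Phi$ is $\frac12$-Lipschitz and coercive on $\mathcal C$. With $\bar x$ the projection of $x$ onto $\mathcal C$,

$$\Phi(x)+\mathrm{pen}(x)\ge\Phi(\bar x)+\tfrac12\|x-\bar x\|-\tfrac12.$$

So the new primal function is coercive, and Assumption 1 holds. The $x$-part of the loss is $2$-Lipschitz and $2$-smooth, $h\le1$, and $\chi,\varphi$ are fixed. The problem constants are therefore absolute. ∎

### 4.3 The admissible exponents

**Theorem 4.** *A tuple $(p,q,t_1,t_2)\in[0,\infty)^4$ is admissible in the sense of Definition 1 if and only if it satisfies (2).*

*Proof.* Suppose (2) holds. Fix any $\gamma,\eta_1,\kappa$, and take $\delta_{\max}=c_2=c_3=c_4=1$ and $c_1=\eta_2=C_*$. Theorem 1 applies, through (A) if $p\ge4$ and through (B) otherwise.

Conversely, Theorem 2 excludes $p\le2$, $q=0$ and $\min\{t_1,t_2\}\le1$. Any other tuple violating (2) has $2<p<4$, together with $0<q<4$ or $t_2<2$. Theorem 3 excludes these. The problem constants of each example do not depend on the tuning, so no tuning meets Definition 1. ∎

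Theorems 1 and 2 also locate three thresholds more finely than power laws do. They are $\delta^{-2}$ for the regression sample, $\log\log(1/\delta)$ for the value samples, and $\delta$ for the inner tolerances. Beating one of them by any unbounded factor suffices when the other hypotheses of the corresponding case of Theorem 1 hold. Beating it by a constant factor does not.
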